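\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage{geometry}
\usepackage[colorlinks,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\B}{\mathbb{B}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\Grad}{\mathcal{G}}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\dNet}{\dot{\mathcal{N}}}
\newcommand{\Sad}{\mathcal{S}}
\newcommand{\target}{\mathfrak{f}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\Large\bfseries A short proof that gradient descent escapes saddle points\\
of shallow ReLU and leaky ReLU networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

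\begin{document}
\maketitle

\begin{abstract}
Cheridito, Jentzen, and Rossmannek proved a center-stable manifold theorem for maps with possibly singular Jacobian.
They used it to show that gradient descent avoids most saddle points when a shallow ReLU network is fitted to an affine function.
We give short, self-contained proofs of both results and of the ensuing convergence to global minima.
A single inequality for pairs of trajectories replaces the construction of an invariant manifold, and an explicit direction of negative curvature replaces the classification of critical points.
The same proof covers leaky ReLU networks and removes the requirement that the leak parameter be small.
\end{abstract}


\section{Introduction}

On a nonconvex loss surface, gradient descent can converge to a saddle point.
If the saddle point is \emph{strict}, so that the Hessian has a negative eigenvalue there, one expects this to happen only for a null set of initial values.
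For $C^2$ losses with Lipschitz gradient and for small stepsizes, this expectation is a theorem; \cite{LSJR,PP,LPPSJR}.
The loss of a ReLU network satisfies neither regularity condition.
Cheridito, Jentzen, and Rossmannek \cite{CJR} overcame this obstacle with the following result.
It is their Theorem 1.1, except that we omit the hypothesis that $f'$ is locally Lipschitz continuous.

\begin{theorem}
\label{thm_dyn}
Let $V \subseteq U \subseteq \R^d$ be open sets such that $\R^d \setminus V$ is a Lebesgue null set.
Let $f \colon \R^d \to \R^d$ be continuously differentiable on $U$ with $\det f' \ne 0$ on $V$.
Let $\Sad \subseteq U$ be a set of fixed points of $f$, at each of which $f'$ is symmetric and has an eigenvalue outside $[-1,1]$.
Then, the points $x \in \R^d$ whose iterates $f^k(x)$ converge to an element of $\Sad$ form a Lebesgue null set.
\end{theorem}

The difficult step is local: the points whose trajectories never leave a small ball around $z \in \Sad$ must be confined to a Lipschitz graph.
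In \cite{CJR}, which builds on \cite{PPW}, the nonlinearity is cut off and the graph is obtained from a contraction on a weighted sequence space.
Mu\c{s}at and Boumal \cite{MB1} pointed out that the classical theorem \cite[Theorem 5.1]{HPS} also supplies this step, for arbitrary $C^1$ maps.
That theorem rests on a contraction on a space of graphs; a recent account and a non-autonomous extension are given in \cite{MB2}.

These constructions produce more than is needed.
They show that trapped trajectories \emph{exist}, whereas Theorem \ref{thm_dyn} only asks that there be \emph{few} of them.
To see that there are few, compare two trajectories and measure by how much the unstable part of their difference exceeds the center-stable part.
Near $z$, a positive excess grows geometrically.
So it is never positive for two trapped trajectories, and this already is the Lipschitz condition.
No cutoff, function space, or fixed point theorem is involved.
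The estimate is a form of the classical cone condition; \cite[Section 6.2]{KH}, \cite{Z}.
In optimization, comparing two trajectories to bound the volume of the trapped region is an idea of Jin et al.\ \cite{JGNKJ}.

The main application in \cite{CJR} is that gradient descent avoids most saddle points of shallow ReLU networks with an affine target function.
We recover it as Theorem \ref{thm_avoid}.
It leads to the following statement, which is \cite[Theorem 1.2]{CJR}.

\begin{theorem}
\label{thm_conv}
Let $N \in \N$ be even, let $\alpha < \beta$, and let $\target$ be an affine function with slope $a$.
For $\theta = (w,b,v,c) \in \R^{3N+1}$, set
\[
\Loss(\theta) = \int_\alpha^\beta \Big( c + \sum_{j=1}^N v_j \max\{w_jx+b_j,0\} - \target(x) \Big)^2 dx,
\]
and let $\Grad$ be the vector of left partial derivatives of $\Loss$.
Then, for almost every $\gamma > 0$ and almost every $\theta_0 \in \R^{3N+1}$, the following holds.
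If the sequence $\theta_{k+1} = \theta_k - \gamma \Grad(\theta_k)$ converges and
\[
\lim_{k \to \infty} \Loss(\theta_k) < \frac{a^2(\beta-\alpha)^3}{12(N-1)^4},
\]
then $\lim_{k \to \infty} \Loss(\theta_k) = 0$.
\end{theorem}

The original proof has two further substantial ingredients.
One is a family of modified dynamical systems, which are shown to be piecewise rational and to have locally Lipschitz Jacobians that are invertible almost everywhere.
Since two trajectories can be compared inside any set, open or not, we only ever iterate gradient descent itself.
The other is the classification of critical points in \cite{CJR2}, together with determinant computations from that article.
We use instead that, at a critical point with positive loss, no non-constant affine function is orthogonal to the residual.
At a candidate saddle point with a kink, this lets us prescribe the first variation of the network, and strictness reduces to $\frac13 < \frac12$.

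This last argument does not depend on the positions or orientations of the kinks.
It therefore applies to leaky ReLU with any parameter $\zeta \in (0,1)$.
The results \cite[Theorem 5.4 and Corollary 5.5]{CJR} require $\zeta$ to lie below a threshold depending on $N$, and we confirm the expectation, stated there, that the threshold can be taken to be $1$.
No result of \cite{CJR,CJR2} or of invariant manifold theory is used below.

\subsection{Structure}

Section \ref{sec_csm} formulates the local theorem and derives Theorem \ref{thm_dyn} from it.
Section \ref{sec_net} treats ReLU and leaky ReLU networks together and ends with Theorem \ref{thm_conv}.
The local theorem is proved in Section \ref{sec_proof}.

\subsection{Notation}

We write $\B_r(z)$ for the closed Euclidean ball of radius $r$ around $z$ and $I$ for the identity matrix.
The trajectory of $x$ under $f$ is the sequence of iterates $(f^k(x))_{k \in \N_0}$.
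Null sets and the words ``almost every'' refer to Lebesgue measure.
The graph of a map $\Psi$ between two complementary subspaces of $\R^d$ is the set of all $p + \Psi(p)$.


\section{A center-stable manifold theorem on subsets}
\label{sec_csm}

We ask for regularity only relative to a set $D$.
In Section \ref{sec_net}, the saddle points may lie on the boundary of this set.

\begin{assumption}
\label{asmp}
Let $f \colon \R^d \to \R^d$ and $\Sad \subseteq D \subseteq \R^d$.
Each $z \in \Sad$ comes with a matrix $A_z \in \R^{d \times d}$ that is diagonalizable over $\R$ and has an eigenvalue outside $[-1,1]$.
For every $\varepsilon > 0$, there is an $r > 0$ such that $x \mapsto f(x) - A_zx$ is $\varepsilon$-Lipschitz on $D \cap \B_r(z)$.
\end{assumption}

By the mean value inequality, the last condition holds whenever $f$ agrees on $D$, near $z$, with a $C^1$ map whose Jacobian at $z$ is $A_z$.
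Split $\R^d = E^{cs}_z \oplus E^u_z$, where $E^{cs}_z$ collects the eigenspaces of $A_z$ with eigenvalue in $[-1,1]$ and $E^u_z \ne \{0\}$ collects the others.
The case $D = \R^d$ of the next theorem contains \cite[Theorem 2.2]{CJR}.

\begin{theorem}
\label{thm_local}
Under Assumption \ref{asmp}, every $z \in \Sad$ admits a radius $r > 0$ and a Lipschitz map $\Psi \colon E^{cs}_z \to E^u_z$ whose graph contains the set
\[
K = \{ x \in \R^d \colon f^k(x) \in D \cap \B_r(z) \text{ for all } k \in \N_0 \}.
\]
\end{theorem}

The proof is given in Section \ref{sec_proof}.
The passage to a global statement is the standard one; \cite{PP,LPPSJR,CJR}.

\begin{proposition}
\label{prop_global}
Let Assumption \ref{asmp} hold, and let $f$ be $C^1$ with invertible Jacobian on an open set $V$ of full measure.
Then, the points whose trajectories eventually stay in $D$ and converge to an element of $\Sad$ form a null set.
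\end{proposition}

\begin{proof}
By Lindel\"of's lemma, the interiors of countably many of the balls from Theorem \ref{thm_local} cover $\Sad$.
The union $W$ of the corresponding graphs is null by Fubini's theorem.
Each trajectory in question eventually stays in the intersection of $D$ with one of these balls, so it starts in $\bigcup_k f^{-k}(W)$.
It remains to see that preimages of null sets under $f$ are null.
This holds because $V$ is a countable union of open sets on which $f$ has a $C^1$ inverse, and these inverses map null sets to null sets.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_dyn}]
Apply Proposition \ref{prop_global} with $D = \R^d$ and $A_z = f'(z)$.
\end{proof}


\section{Gradient descent for shallow ReLU and leaky ReLU networks}
\label{sec_net}

Fix $N \in \N$, $d = 3N+1$, real numbers $\alpha < \beta$, and an affine function $\target \colon \R \to \R$ with slope $a \ne 0$.
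Fix $\zeta \in [0,1)$ and let $\sigma(y) = \max\{y,\zeta y\}$ and $\sigma' = \zeta + (1-\zeta)\mathbf{1}_{(0,\infty)}$, so that $\zeta = 0$ is the ReLU case.
To a network $\theta = (w,b,v,c) \in \R^N \times \R^N \times \R^N \times \R$, we associate
\[
u_j(x) = w_jx + b_j, \qquad
\Net = c + \sum_{j=1}^N v_j \sigma(u_j), \qquad
e = \Net - \target, \qquad
\Loss(\theta) = \ip{e}{e}.
\]
Here, $\ip{\cdot}{\cdot}$ is the inner product of $L^2([\alpha,\beta])$, inside which $x$ stands for the identity function.
If $w_j \ne 0$, we set $t_j = -b_j/w_j$.
The first three terms of the next definition are those of \cite{CJR2}.

\begin{definition}
Neuron $j$ is \emph{degenerate} if $w_j = b_j = 0$.
A non-degenerate neuron is \emph{inactive} if $\max\{u_j(\alpha),u_j(\beta)\} < 0$ and \emph{semi-inactive} if this maximum is $0$.
It has a \emph{kink}, located at $t_j \in (\alpha,\beta)$, if $u_j(\alpha)u_j(\beta) < 0$.
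The open set of networks with no degenerate neuron is denoted $\Omega$.
\end{definition}

If neuron $j$ is non-degenerate, then $u_j$ has at most one zero.
At such networks, dominated convergence shows that the partial derivatives
\begin{equation}
\label{eq_partials}
\begin{aligned}
\partial_{w_j}\Loss &= 2v_j\ip{e}{\sigma'(u_j)x}, &\qquad \partial_{v_j}\Loss &= 2\ip{e}{\sigma(u_j)}, \\
\partial_{b_j}\Loss &= 2v_j\ip{e}{\sigma'(u_j)}, & \partial_c\Loss &= 2\ip{e}{1}
\end{aligned}
\end{equation}
exist and are continuous in $\theta$.
Let $\Grad \colon \R^d \to \R^d$ be any map whose corresponding entries are given by \eqref{eq_partials} whenever neuron $j$ is non-degenerate.
This covers the left gradient and all generalized gradients admitted in \cite{CJR}.
One step of gradient descent is $f_\gamma(\theta) = \theta - \gamma\Grad(\theta)$.

For a direction $h = (\dot w,\dot b,\dot v,\dot c) \in \R^d$, write $\dot u_j(x) = \dot w_jx + \dot b_j$.
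On $\Omega$, the loss is $C^1$, we have $\Grad = \nabla\Loss$, and \eqref{eq_partials} reads
\begin{equation}
\label{eq_first}
\Loss'(\theta)h = 2\ip{e}{\dNet}, \qquad \text{where} \quad
\dNet = \dot c + \sum_{j=1}^N \big( \dot v_j\sigma(u_j) + v_j\sigma'(u_j)\dot u_j \big).
\end{equation}

\subsection{Regularity and non-degeneracy}

A \emph{cell} is one of the finitely many sets
\[
D = \{ \theta \in \R^d \colon \nu_ju_j(\alpha) \geq 0 \text{ and } \nu_j'u_j(\beta) \geq 0 \text{ for all } j \},
\qquad \nu,\nu' \in \{-1,1\}^N.
\]
We put $J_D = \{j \colon \nu_j \ne \nu_j'\}$.
The pair $(u_j(\alpha),u_j(\beta))$ arises from $(w_j,b_j)$ by a linear change of coordinates.
Hence, the interior of a cell is given by the strict inequalities, is dense in the cell, and lies in $\Omega$.
The union $U$ of these interiors has full measure.
The map $\Gamma$ below plays the part of the modified gradient in \cite{CJR}, but serves only to define a one-sided Hessian.

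\begin{lemma}
\label{lem_hessian}
For each cell $D$, there is a $C^1$ map $\Gamma$ on an open neighborhood of $D \cap \Omega$ that equals $\Grad$ on $D \cap \Omega$.
For $\theta \in D \cap \Omega$, the matrix $H_D(\theta) = \Gamma'(\theta)$ is symmetric and
\begin{equation}
\label{eq_second}
\tfrac12 h^T H_D(\theta) h
= \ip{\dNet}{\dNet}
+ 2\sum_{j=1}^N \dot v_j \ip{e}{\sigma'(u_j)\dot u_j}
+ (1-\zeta)\sum_{j \in J_D} \frac{v_j}{|w_j|}\, e(t_j)\, \dot u_j(t_j)^2.
\end{equation}
\end{lemma}

\begin{proof}
The functions $F_i(\theta,t) = \int_\alpha^t x^ie(x)\,dx$, $i \in \{0,1\}$, are $C^1$ on $\Omega \times \R$ by dominated convergence.
In the interior of $D$, the function $\sigma'(u_j)$ is constant on $[\alpha,\beta]$ if $j \notin J_D$ and constant on either side of $t_j$ if $j \in J_D$, with constants depending only on $D$ and $j$.
Since $\sigma(u_j) = \sigma'(u_j)u_j$, each expression in \eqref{eq_partials} is there a polynomial in $\theta$, the $F_i(\theta,\beta)$, and the $F_i(\theta,t_j)$ with $j \in J_D$.
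The same polynomials define a $C^1$ map $\Gamma$ on the open set $\{\theta \in \Omega \colon w_j \ne 0 \text{ for all } j \in J_D\}$, which contains $D \cap \Omega$.

By continuity, it suffices to check the assertions in the interior of $D$.
There, $\Gamma = \Grad = \nabla\Loss$, so $\Gamma'$ is symmetric.
Differentiate $\ip{e}{\dNet}$ in the direction $h$, summand by summand.
Varying $e$ gives the first term of \eqref{eq_second}.
Varying $u_j$ and $v_j$ with $\sigma'(u_j)$ held fixed gives the second.
Finally, for $j \in J_D$, the $j$th summand of $\dNet$ jumps by $(1-\zeta)\operatorname{sign}(w_j)v_j\dot u_j(t_j)$ at the point $t_j$, which moves with velocity $-\dot u_j(t_j)/w_j$.
By the Leibniz rule, this gives the third term.
\end{proof}

For non-degeneracy, we use the argument of \cite[Lemma 2]{MB1}.

\begin{lemma}
\label{lem_nondeg}
For almost every $\gamma > 0$, the map $f_\gamma$ is $C^1$ with invertible Jacobian on an open set of full measure.
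\end{lemma}

\begin{proof}
By Lemma \ref{lem_hessian}, $\Grad$ is $C^1$ on $U$, so $\det(I - \gamma\Grad'(\theta))$ is continuous on $U \times \R$.
For fixed $\theta$, it is a polynomial in $\gamma$ with constant term $1$ and has finitely many zeros.
By Fubini's theorem, the open set $\{\theta \in U \colon \det f_\gamma'(\theta) \ne 0\}$ has full measure for almost every $\gamma$.
\end{proof}

\subsection{Strictness of saddle points}

We need only two facts about the residual $e$ at a critical point.
The zigzag shape in the second one was found in \cite{CJR2}.
It holds under the condition
\begin{equation}
\label{eq_orth}
\ip{e}{\sigma'(u_j)p} = 0 \qquad \text{for all } j \text{ and all affine functions } p.
\end{equation}
By \eqref{eq_partials}, a critical point in $\Omega$ satisfies this automatically for those $j$ with $v_j \ne 0$.
Given a network, let $q_1 < \dots < q_n$, $n \geq 0$, be the distinct locations of its kinks, and set $q_0 = \alpha$, $q_{n+1} = \beta$, and $\ell_i = q_{i+1} - q_i$.

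\begin{lemma}
\label{lem_residual}
Let $\theta \in \Omega$ be a critical point of $\Loss$ with $\Loss(\theta) > 0$.
\begin{enumerate}[\upshape (i)]
\item We have $\ip{e}{1} = 0$ and $\Loss(\theta) = -a\ip{e}{x}$.
In particular, every affine function orthogonal to $e$ is constant.
\item If \eqref{eq_orth} holds, then there is an $\eta \ne 0$ with $e(q_i) = (-1)^i\eta$ for $0 \leq i \leq n+1$.
On each $[q_i,q_{i+1}]$, the mean of $e$ is $0$ and the mean of $e^2$ is $\eta^2/3$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq_partials}, $e$ is orthogonal to $1$ and to every $\sigma(u_j)$, hence to $\Net$.
Thus, $\ip{e}{e} = -\ip{e}{\target} = -a\ip{e}{x}$, which gives (i).
If neuron $j$ has its kink at $q_i$, then $\mathbf{1}_{[\alpha,q_i]}$ is almost everywhere a linear combination of $1$ and $\sigma'(u_j)$.
So, under \eqref{eq_orth}, $e$ has mean zero on each $[q_i,q_{i+1}]$.
Being affine there, it takes opposite values at the two endpoints.
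Since $e$ is continuous and not identically zero, (ii) follows.
\end{proof}

Let $\Sad$ be the set of critical points $\theta \in \Omega$ with $\Loss(\theta) > 0$, where for $\zeta = 0$ we leave out the networks in which every neuron is either inactive or semi-inactive with $av_jw_j \leq 0$.
Saddle points have positive loss, so $\Sad$ contains the sets of saddle points considered in \cite[Theorems 4.7 and 5.4]{CJR}.

For $\theta \in \Omega$, let $D(\theta)$ be the cell defined by the signs of $u_j(\alpha)$ and $u_j(\beta)$ at $\theta$, with zero counted as positive.
Then, $\theta \in D(\theta)$, and $J_{D(\theta)}$ consists of the neurons of $\theta$ that have a kink or are semi-inactive.

\begin{lemma}
\label{lem_strict}
For every $\theta \in \Sad$, the matrix $H = H_{D(\theta)}(\theta)$ has a negative eigenvalue.
\end{lemma}

\begin{proof}
Suppose that $H$ is positive semidefinite.
If $v_j = 0$, vary only neuron $j$, with $\dot v_j = 1$ and $\dot u_j = sp$ for an affine function $p$.
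Then, \eqref{eq_second} gives $\ip{\sigma(u_j)}{\sigma(u_j)} + 2s\ip{e}{\sigma'(u_j)p} \geq 0$ for all $s \in \R$.
Therefore, \eqref{eq_orth} holds for all $j$, and the middle term of \eqref{eq_second} vanishes for all $h$.

First, assume $n = 0$.
Each $\sigma'(u_j)$ is then constant on $(\alpha,\beta)$, and the constant is zero by \eqref{eq_orth} because $\ip{e}{x} \ne 0$.
Hence, $\zeta = 0$, all neurons are inactive or semi-inactive, and $e(x) = -a(x - \frac{\alpha+\beta}{2})$.
A semi-inactive neuron has $t_j = \beta$ if $w_j > 0$ and $t_j = \alpha$ if $w_j < 0$.
Varying only its bias $b_j$, we have $\dNet = 0$ and obtain
\[
0 \leq \frac{v_j}{|w_j|}\,e(t_j) = -\frac{av_j(\beta-\alpha)}{2w_j}.
\]
So, $\theta$ is one of the networks left out of $\Sad$, a contradiction.

Now, assume $n \geq 1$.
For $1 \leq i \leq n$, let $J_i$ be the set of neurons with a kink at $q_i$, write $[g]_i = g(q_i+) - g(q_i-)$ for the jump of a function $g$, and set $\kappa_i = 1/\ell_{i-1} + 1/\ell_i$.
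Computing the jump $s_i = [e']_i$ once from the network and once from Lemma \ref{lem_residual}.(ii) yields
\begin{equation}
\label{eq_slope}
s_i = (1-\zeta)\sum_{j \in J_i} v_j|w_j| = -2\kappa_i\,e(q_i) \ne 0.
\end{equation}
Consider the piecewise affine function
\[
g = \frac{e}{\ell_0}\mathbf{1}_{(q_0,q_1)} - \frac{e}{\ell_1}\mathbf{1}_{(q_1,q_2)}.
\]
By Lemma \ref{lem_residual}.(ii), it satisfies $\ip{e}{g} = 0$, $\ip{g}{g} = \kappa_1\eta^2/3$, and $[g]_1^2 = \kappa_1^2\eta^2$.

We construct a direction $h$ with $\dNet = g$ almost everywhere.
Take $\dot w = 0$, take $\dot b_j = w_j[g]_i/s_i$ for $j \in J_i$, and take $\dot b_j = 0$ for neurons without a kink.
Then, $[\dNet]_i = [g]_i$ for all $i$ by \eqref{eq_slope}.
For $j \in J_i$, the function $\sigma(u_j)$ is continuous and changes slope exactly at $q_i$, so we can choose $\dot v$ such that also $[\dNet']_i = [g']_i$ for all $i$.
Now, $g - \dNet$ agrees almost everywhere with an affine function.
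It is orthogonal to $e$ by \eqref{eq_first}, hence constant by Lemma \ref{lem_residual}.(i), and a choice of $\dot c$ makes it zero.
For this $h$, \eqref{eq_second} and \eqref{eq_slope} give the contradiction
\[
\tfrac12 h^THh
= \ip{g}{g} + \sum_{i=1}^n \frac{e(q_i)}{s_i}[g]_i^2
= \ip{g}{g} - \sum_{i=1}^n \frac{[g]_i^2}{2\kappa_i}
\leq \kappa_1\eta^2\Big(\frac13 - \frac12\Big) < 0. \qedhere
\]
\end{proof}

We arrive at \cite[Theorems 4.7 and 5.4]{CJR}, now for every $\zeta \in [0,1)$.
As in \cite[Lemma 4.2]{CJR}, the proof exploits that an inactive ReLU neuron never moves.

\begin{theorem}
\label{thm_avoid}
For almost every $\gamma > 0$, the networks whose trajectories under $f_\gamma$ converge to an element of $\Sad$ form a null set.
\end{theorem}

\begin{proof}
Take $\gamma$ as in Lemma \ref{lem_nondeg}.
For each of the finitely many cells $D$, Lemmas \ref{lem_hessian} and \ref{lem_strict} show that $f_\gamma$, $D$, and $\{z \in \Sad \colon D(z) = D\}$ satisfy Assumption \ref{asmp} with $A_z = I - \gamma H_D(z)$.
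By Proposition \ref{prop_global}, it is enough to show that a trajectory converging to $z \in \Sad$ eventually stays in $D(z)$.

Those of the values $u_j(\alpha)$, $u_j(\beta)$ that are nonzero at $z$ eventually have the right sign.
Suppose that, at $z$, the function $u_j$ vanishes at one endpoint.
Then, $w_j \ne 0$, and $\sigma(u_j)$ is affine on $[\alpha,\beta]$ and orthogonal to $e$, hence constant by Lemma \ref{lem_residual}.(i).
This forces $\zeta = 0$ and $u_j < 0$ at the other endpoint, and the latter inequality also holds for all late iterates.
If one of these iterates had $u_j < 0$ at the first endpoint as well, its $j$th neuron would be inactive.
By \eqref{eq_partials}, this neuron would never change again and would be inactive at $z$, which it is not.
\end{proof}

\subsection{Convergence to global minima}

Let $L_0 = a^2(\beta-\alpha)^3/12$, which is the smallest loss attainable when $\Net$ is constant on $[\alpha,\beta]$.
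The next result contains \cite[Proposition 4.8 and Corollary 5.5]{CJR}.

\begin{proposition}
\label{prop_conv}
The following statements hold for the trajectories of $f_\gamma$.
\begin{enumerate}[\upshape (i)]
\item For almost every $\gamma > 0$ and almost every initial value: if the trajectory converges to some $z \in \Omega$, and if $\zeta > 0$ or $\Loss(z) < L_0$, then $\Loss(z) = 0$.
\item Let $\zeta = 0$, let $N$ be even, and let $\gamma > 0$.
If a trajectory converges to some $z$ with $0 < \Loss(z) < L_0/(N-1)^4$, then $z \in \Omega$.
\end{enumerate}
\end{proposition}

\begin{proof}
Along a trajectory $\theta_k \to z$, we have $\Grad(\theta_k) = (\theta_k - \theta_{k+1})/\gamma \to 0$.
So, the expressions \eqref{eq_partials} vanish at $z$ for each non-degenerate neuron $j$ of $z$.
In the situation of (i), it follows that $\Loss(z) = 0$ or $z \in \Sad$, and Theorem \ref{thm_avoid} applies.

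For (ii), delete from $z$ all neurons that are degenerate or have $v_j = 0$.
This does not change $e$, and at least one neuron remains since $\Loss(z) < L_0$.
The smaller network is a critical point for its width and satisfies \eqref{eq_orth}, so Lemma \ref{lem_residual} applies to it.
Set $m = \ip{e}{x} \ne 0$ and $M_i = \int_\alpha^{q_i} xe(x)\,dx$.
For a neuron with a kink at $q_i$, the function $\sigma'(u_j)$ is the indicator of one side of $q_i$, so \eqref{eq_orth} gives $M_i \in \{0,m\}$.
Moreover,
\[
M_0 = 0, \qquad M_{n+1} = m, \qquad M_{i+1} - M_i = -e(q_i)\,\ell_i^2/6 \ne 0.
\]
Thus, the $M_i$ alternate between $0$ and $m$.
It follows that $n$ is even and that $|m| = |\eta|\ell_i^2/6$ for all $i$, so all $\ell_i$ equal $\ell = (\beta-\alpha)/(n+1)$.
Dividing $\Loss(z)^2 = a^2m^2 = a^2\eta^2\ell^4/36$ by $\Loss(z) = \eta^2(\beta-\alpha)/3$, we find
\[
\Loss(z) = \frac{L_0}{(n+1)^4}.
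\]
The bound on $\Loss(z)$ now gives $n > N-2$, and so $n \geq N$ by parity.
The smaller network has at least $n$ neurons, which means that none was deleted.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_conv}]
If $a = 0$, the condition on the limiting loss is never met.
If $a \ne 0$, combine the two parts of Proposition \ref{prop_conv} for $\zeta = 0$, using that $\Loss$ is continuous and that $L_0/(N-1)^4 \leq L_0$.
\end{proof}


\section{Proof of the center-stable manifold theorem on subsets}
\label{sec_proof}

\begin{proof}[Proof of Theorem \ref{thm_local}]
Let $A = A_z$.
For $h \in \R^d$, let $h_1,\dots,h_d$ be the coordinates of $h$ in a fixed eigenbasis of $A$, and let $h = h^{cs} + h^u$ be its decomposition along $E^{cs}_z \oplus E^u_z$.
We work with the norm $|h|_1 = \sum_i |h_i|$ and the $1$-Lipschitz function
\[
\psi(h) = |h^u|_1 - |h^{cs}|_1.
\]
Choose $\delta > 0$ such that all eigenvalues of $A$ outside $[-1,1]$ have absolute value at least $1+2\delta$.
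Then,
\[
\psi(Ah) \geq (1+2\delta)|h^u|_1 - |h^{cs}|_1 = (1+\delta)\psi(h) + \delta|h|_1.
\]
Since all norms on $\R^d$ are equivalent, there is an $r > 0$ such that $f - A$ is $\delta$-Lipschitz on $D \cap \B_r(z)$ with respect to $|\cdot|_1$.
For $x$ and $y$ in this set,
\[
\psi\big(f(x) - f(y)\big) \geq \psi\big(A(x-y)\big) - \delta|x-y|_1 \geq (1+\delta)\,\psi(x-y).
\]
If $x,y \in K$, we can iterate to get $(1+\delta)^k\psi(x-y) \leq \psi(f^k(x) - f^k(y))$, and the right-hand side is bounded in $k$.
Hence, $\psi(x-y) \leq 0$, that is,
\begin{equation}
\label{eq_cone}
|x^u - y^u|_1 \leq |x^{cs} - y^{cs}|_1 \qquad \text{for all } x,y \in K.
\end{equation}

So, $K$ is a Lipschitz graph over a subset of $E^{cs}_z$.
If $K$ is empty, take $\Psi = 0$.
Otherwise, extend the graph by McShane's formula \cite{McS}: for $p \in E^{cs}_z$ and each coordinate $i$ belonging to $E^u_z$, set
\[
\Psi_i(p) = \inf_{y \in K} \big( y_i + |p - y^{cs}|_1 \big).
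\]
This is finite because $K$ is bounded, and it is $1$-Lipschitz in $p$.
For $x \in K$ and $p = x^{cs}$, the infimum is attained at $y = x$ by \eqref{eq_cone}.
Therefore, $\Psi(x^{cs}) = x^u$.
\end{proof}


\end{document}
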